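# Composition Theorems for Multiple Differential Privacy Constraints in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact composition of $k$ mechanisms under $n$ simultaneous differential privacy (DP) constraints is considered. Cadir, Najib and Shkel determined its privacy region by formulas of length $k^{\Theta(n)}$. Numerical accountants are faster in $k$, but their cost is exponential in the number of certified bits. It is shown here that $b$ bits of any point of the optimal privacy profile are given by an explicit sum of $n^{O(n)}b^{2n}$ terms, however large $k$ is. For each fixed $n$, the optimal $\delta$, the optimal $\varepsilon$ and the trade-off function are therefore computable in time polynomial in $\log k$, $b$ and the length of the parameters. Heterogeneous compositions are covered as well. The proof rests on a lemma that replaces a smooth lattice sum by a sum over a sublattice. In addition, the whole region is listed in time nearly linear in its size, and evaluation is shown to be #P-hard for unbounded $n$, even when all mechanisms obey the same constraints.

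## I. Introduction

This paper strengthens the composition theorem of Cadir, Najib and Shkel for mechanisms with two DP constraints [1], and its later extension to $n$ constraints [2]. The regions in those theorems are exact and cannot be made smaller. We improve the formulas that describe them, by removing the number of mechanisms from the number of terms.

### A. Differential Privacy and $f$-DP

Two databases are neighbors if they differ in one record.

**Definition 1** (Differential privacy [3], [4]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[M(D_0)\in\mathcal S]\le e^\varepsilon\,\mathbb P[M(D_1)\in\mathcal S]+\delta$$
for all neighbors $D_0,D_1$ and all events $\mathcal S$.

A mechanism usually satisfies many such constraints. The $f$-DP framework [5] records all of them in one convex function. Finite lists of constraints correspond to piecewise affine functions.

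### B. Composition Theorems

Kairouz, Oh and Viswanath [6] found the exact $k$-fold composition for one constraint, and Ghazi and Issa [7] added a total variation constraint. Two arbitrary constraints are treated in [1, Theorems 2 and 3]. The closed form given there has $\Theta(k^2)$ constraints, each obtained from a sum of up to $\Theta(k^3)$ terms.

For $n$ constraints, [2, Theorem 2] expresses the region as a mixture of $\binom{k+n-1}{n-1}$ heterogeneous regions. The cost reported for one heterogeneous region is $O(k^4)$, $O(k^6)$ and $O(k^8)$ for $n=2,3,4$. When every mechanism has its own parameters, optimal composition is #P-hard [8].

Numerical accountants [8]–[11] discretize the privacy loss and allow an error $\varepsilon_{\rm err}$ in $\varepsilon$. For suitable mechanisms, the cost is $\tilde O(\sqrt k/\varepsilon_{\rm err})$ in [10] and $\tilde O(\operatorname{polylog}(k)/\varepsilon_{\rm err})$ in [11]. These bounds are exponential in the number of bits required. Su, Su and Wang [12] reach high precision for discrete Gaussian mechanisms, using the fact that their budgets lie on a common rational grid.

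Thus the exact formulas cost a power of $k$, and the general numerical methods cost a power of the inverse error. We know of no earlier method that avoids both costs, even for two constraints.

### C. Our Contributions

Our main result, Theorem 2, avoids both costs for every fixed number of constraints. In the setting of [1], it replaces the $\Theta(k^3)$ terms by $O(b^4)$ terms at error $2^{-b}$. It needs no arithmetic relation among the $\varepsilon_i$, no asymptotic regime and no slack in $\varepsilon$. Different groups of mechanisms may obey different lists of constraints.

Theorem 1 lists the entire region in $O(k^n\log k)$ operations for fixed $n$. Theorem 3 gives evidence that the exponential dependence on $n$ in Theorem 2 is necessary. Propositions 2 and 3 extend Theorem 2 to the trade-off function, to the optimal $\varepsilon$ and to relative error.

Several of our tools have precedents. Lattice sums in fixed dimension are the subject of Barvinok's algorithm [13], which is applied to sums of random variables in [14]. Basis reduction is used to evaluate theta functions [15], and sublattices are used to shorten enumeration [16]. We bound high-order differences by splitting a convolution, as in [17]. The recursion behind Theorem 1 comes from actuarial mathematics [18].

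Section II recalls the known description of the region and gives the sublattice lemma. Section III contains the composition theorems. Section IV treats further queries, and Section V concludes.

## II. Preliminaries

### A. Hypothesis Testing and $f$-DP

For distributions $P,Q$, the trade-off function $f(P,Q)(t)$ is the least type II error of a randomized test whose type I error is at most $t$. A mechanism is $f$-DP if its outputs on any two neighbors have a trade-off function at least $f$. Being $(\varepsilon,\delta)$-DP is equivalent to being $f_{\varepsilon,\delta}$-DP [5], [6], where
$$f_{\varepsilon,\delta}(t)=\max\{0,\ 1-\delta-e^\varepsilon t,\ e^{-\varepsilon}(1-\delta-t)\}.$$
A list of constraints corresponds to $\max_i f_{\varepsilon_i,\delta_i}$.

### B. Privacy Regions

The privacy region of $f$ is the set of error pairs with $f(\beta_{\rm I})\le\beta_{\rm II}\le1-\beta_{\rm I}$. That of $f_{\varepsilon,\delta}$ is written $\mathcal R(\varepsilon,\delta)$.

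**Definition 2** (Composition instance). An instance consists of $G$ groups. Group $g$ contains $k_g\ge1$ mechanisms, each of which is $(\varepsilon_{g,i},\delta_{g,i})$-DP for all $1\le i\le n_g$. The mechanisms are composed adaptively, with the group of each round fixed in advance. We put
$$k=\sum_gk_g,\qquad n=\sum_gn_g,\qquad \varepsilon_{\max}=\max_{g,i}\varepsilon_{g,i}.$$
We write $F$ for the best trade-off function valid for all such compositions, and $\mathcal R$ for its region.

The main theorem of [1] concerns $G=1$, $n=2$, and that of [2] concerns $G=1$. Their heterogeneous compositions have all $n_g=1$.

Within one group, drop the index $g$ and let $m=n_g$. Put $\gamma_i=e^{\varepsilon_i}$, $(\gamma_{m+1},\delta_{m+1})=(-1,1)$, $t_0=0$, and
$$t_i=\frac{\delta_{i+1}-\delta_i}{\gamma_i-\gamma_{i+1}},\qquad q_i=t_i-t_{i-1}\qquad(1\le i\le m).$$
The $t_i$ are the crossings of consecutive lines $1-\delta_i-\gamma_it$. The last of these lines is the diagonal.

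**Assumption 1.** In every group the constraints are ordered and active: $\gamma_1>\dots>\gamma_m\ge1$, $\delta_1<1$, and all $q_i>0$.

Any nontrivial list takes this form once its redundant constraints are deleted. A *step* of the group is a random variable that equals
$$\varepsilon_i\ \text{ with probability }\frac{\gamma_iq_i}{1-\delta_1},\qquad -\varepsilon_i\ \text{ with probability }\frac{q_i}{1-\delta_1}.$$
We call these $2m$ labelled outcomes *atoms*. Let $S$ be a sum of independent steps, $k_g$ of them from group $g$. Its largest value is $x_{\max}=\sum_gk_g\varepsilon_{g,1}$.

The following known result is our starting point.

**Proposition 1** ([1], [2], [5]). Let $\tilde\delta=1-\prod_g(1-\delta_{g,1})^{k_g}$, and for real $x$ put
$$H(x)=\mathbb E(1-e^{x-S})_+,\qquad \delta(x)=\tilde\delta+(1-\tilde\delta)H(x).\tag{1}$$
For $x\ge0$, $\delta(x)$ is the least $\delta$ for which every composition in the instance is $(x,\delta)$-DP. Moreover, with $\delta(-\infty)=1$,
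$$F(t)=\sup_{\gamma\ge0}\{1-\delta(\ln\gamma)-\gamma t\}.\tag{2}$$

*Proof.* For one group, let $P$ give masses $\delta_1,\gamma_iq_i,q_i,0$ to the symbols $+\infty,(i,+),(i,-),-\infty$. Let $Q$ be its mirror image. By the Neyman–Pearson lemma, $f(P,Q)=\max_if_{\varepsilon_i,\delta_i}$.

The composition theorem of [5] states that an adaptive composition of $f(P_l,Q_l)$-DP mechanisms is $f(\prod_lP_l,\prod_lQ_l)$-DP. Independent copies of these pairs attain the bound. Under $\prod_lP_l$, the log-likelihood ratio is infinite with probability $\tilde\delta$, and otherwise has the law of $S$. This gives (1), and (2) expresses $F$ through its supporting lines. ∎

### C. Thinning of Lattice Sums

For $\varphi:\mathbb Z^d\to\mathbb R$, write $\Delta_z\varphi(j)=\varphi(j+z)-\varphi(j)$ and $\|\varphi\|_1=\sum_j|\varphi(j)|$.

Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$ specified by a rational matrix. A Korkine–Zolotarev basis $v_1,\dots,v_d$ of $\mathbb Z^d$ for this norm can be computed in time $d^{O(d)}$ times a polynomial in the input length [19]. Its Gram–Schmidt vectors $v_i^*$ satisfy [20]
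$$\prod_i\|v_i\|/\|v_i^*\|\le d^d.\tag{3}$$

**Lemma 1.** Let $r\ge1$ be an integer with $2^r\ge d$, and let $A>0$. Suppose that $\varphi$ has finite support and that
$$\|\Delta_{z_1}\cdots\Delta_{z_s}\varphi\|_1\le\prod_{l=1}^s\big(A\|z_l\|\big)\tag{4}$$
for $1\le s\le dr$ and all $z_l\in\mathbb Z^d$. With the basis above, set
$$m_i=\max\Big\{1,\Big\lfloor\frac1{2A\|v_i\|}\Big\rfloor\Big\},\qquad\Lambda=\bigoplus_i\mathbb Z\,m_iv_i,\qquad M=\prod_im_i.$$
Then
$$\Big|\sum_{j\in\mathbb Z^d}\varphi(j)-M\sum_{j\in\Lambda}\varphi(j)\Big|\le2d\,2^{-r}.$$
For any rational ball of radius $B$, one can list at most $d^d(1+8AB)^d$ points of $\Lambda$ that include all those in the ball. The time is this bound times a polynomial in the input length.

The proof is a summation by parts and is given in Appendix A. The bound on the number of points does not depend on the norm. In our application, $k$ enters only through the norm and the center of the ball.

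## III. Composition Theorems

### A. Listing the Whole Region

As in [2], this subsection counts exact arithmetic operations and comparisons. Both $\varepsilon_{g,i}$ and $e^{\varepsilon_{g,i}}$ are given.

**Theorem 1.** Let $\mathcal X$ be the set of nonnegative values of $S$, and let $N=|\mathcal X|\le(2k+1)^n$. Then
$$\mathcal R=\bigcap_{x\in\mathcal X}\mathcal R(x,\delta(x)),$$
and none of these constraints can be omitted. All of them can be computed in $O(nN\log(2N)+n\log(2k))$ operations.

*Proof.* The function $F$ is symmetric. By the Neyman–Pearson lemma, its affine pieces up to the diagonal have exactly the slopes $-e^x$, $x\in\mathcal X$. This proves the representation and its minimality. Each value of $S$ is an integer combination of the $\varepsilon_{g,i}$ with coefficients in $[-k,k]$, which bounds $N$.

The *deficit* of a step of group $g$ is $\varepsilon_{g,1}$ minus its value. Let $p_g$ be its law, so that $p_g(0)>0$. Let $\pi$ be the law of the total deficit $Y=x_{\max}-S$. Let $\pi_g$ be the law of the total deficit with one step of group $g$ left out. Expanding $\mathbb E[Y\mathbf 1(Y=y)]$, and using $\pi=p_g*\pi_g$, gives
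$$y\,\pi(y)=\sum_gk_g\sum_{y'>0}y'\,p_g(y')\,\pi_g(y-y'),$$
$$p_g(0)\,\pi_g(y)=\pi(y)-\sum_{y'>0}p_g(y')\,\pi_g(y-y').$$

Start from $\pi(0)=\prod_gp_g(0)^{k_g}$. Process the values $y\le x_{\max}$ in increasing order, using a balanced search tree. After processing $y$, insert each $y+y'\le x_{\max}$ such that $y'>0$ and $\pi_g(y)p_g(y')>0$ for some $g$. Since $\operatorname{supp}\pi_g\subseteq\operatorname{supp}\pi$, this visits exactly the $N$ relevant values. Each costs $O(n)$ tree and arithmetic operations.

Finally, carry $e^y$ along with $y$. The identity $H(x)=\mathbb P[S>x]-e^x\,\mathbb E[e^{-S};S>x]$ then gives all the offsets from two running sums. ∎

For fixed $n$, the cost is within a logarithmic factor of the output size. It is $O(k^2\log k)$ for each of the three theorems of [1].

### B. A Composition Formula of Length Independent of $k$

For $G=1$, fixed $n$ and rationally independent $\varepsilon_i$, we have $N=\Theta(k^n)$. A faster method must therefore answer queries without listing the region.

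From now on we count bit operations. The numbers $e^{\varepsilon_{g,i}}$ and $\delta_{g,i}$ and the query are rational, and the $k_g$ are written in binary. We write $L$ for the total input length, which depends only logarithmically on $k$.

Count how often each atom occurs among the steps, and delete the count of one most likely atom in each group. The remaining counts form a random vector $J\in\mathbb Z^d$, where $d=2n-G$. Its mass function $w$ is a product of multinomial mass functions. Let $\mu=\mathbb EJ$.

We have $S-x=u(J)$ for an affine function $u(j)=\langle a,j\rangle+a_0$ with $|a_i|\le2\varepsilon_{\max}$ for $1\le i\le d$. Hence
$$H(x)=\sum_{j\in\mathbb Z^d}w(j)\,h_0(u(j)),\qquad\text{where }h_\lambda(y)=e^{-\lambda y}(1-e^{-y})_+.\tag{5}$$

**Remark 1.** For $G=1$ and $n=2$, (5) is the sum in [1, Theorem 3]. For fixed parameters and large $k$, discarding the tails of $J$ still leaves on the order of $(kb)^{d/2}$ points.

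We split (5) into smooth pieces and thin each one. Given an integer $R\ge2$, let $\theta$ be the distribution function of the mean of $R+1$ independent uniform variables on $[1,2]$. Put
$$\psi(y)=\theta(y)-\theta(y/2),\qquad\zeta(y)=\theta(y+3)-\theta(y).$$
Both functions take values in $[0,1]$. The function $\psi$ is supported on $[1,4]$. The function $\zeta$ is supported on $[-2,2]$ and equals $1$ on $[-1,1]$.

**Algorithm 1** (Thinned composition).

*Input:* an instance, a query $x$ and a precision $b$.

1. Round the values of the atoms to rationals, within $2^{-b-2}/k$. Form $u$ from the rounded values.
2. Set $r=3b+13$, $R=2dr$, and
$$W_i=\lceil\sqrt{R\mu_i}\rceil+R,\qquad\sigma=\max_{1\le i\le d}|a_i|W_i,\qquad\rho_0=2^{-3r}(1+\sigma).$$
3. Let $\Omega$ be the set of $\rho\in\{\rho_0,2\rho_0,4\rho_0,\dots\}$ for which $[\rho,4\rho]$ meets the interval $I=[u(\mu)-2d\sigma,\ u(\mu)+2d\sigma]$.
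4. For each $\rho\in\Omega$, define
$$\varphi_\rho(j)=w(j)\,h_0(u(j))\,\psi\Big(\frac{u(j)}\rho\Big)\prod_i\zeta\Big(\frac{j_i-\mu_i}{W_i}\Big),$$
$$\|z\|_\rho^2=\frac{\langle a,z\rangle^2}{\rho^2}+\sum_i\frac{z_i^2}{W_i^2}.$$
Compute $\Lambda_\rho$ and $M_\rho$ as in Lemma 1, for this norm and $A=12dR$.
5. Compute
$$\widehat H=\sum_{\rho\in\Omega}M_\rho\sum_{j\in\Lambda_\rho}\varphi_\rho(j).\tag{6}$$

*Output:* $\tilde\delta+(1-\tilde\delta)\widehat H$, evaluated within $2^{-b-1}$.

**Theorem 2.** Under Assumption 1, let $b\ge1$ be an integer with $2^b\ge\max\{n,\varepsilon_{\max}\}$. Algorithm 1 returns $\delta(x)$ with additive error at most $2^{-b}$. Whatever the values of the $k_g$, the sum (6) has at most
$$(4r+4)(577d^4r)^d=n^{O(n)}\,b^{\,d+1}$$
nonzero terms, where $d+1\le2n$. The algorithm is deterministic and uses
$$n^{O(n)}\,b^{\,d}\,(b+L)^{O(1)}$$
bit operations. All implied constants are absolute.

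The idea is that $h_0$ is singular only at $0$. Where $u(j)$ has size $\rho$, the summand varies on the scale $\rho$ in $u$ and on the scale $W_i$ in coordinate $i$, up to a factor $O(R)$. In the norm $\|\cdot\|_\rho$, both the smoothness of $\varphi_\rho$ and the radius of its support are therefore bounded independently of $k$. Lemma 1 then applies. An anticoncentration bound shows that $O(b)$ scales suffice. The full proof is in Appendix B.

### C. Dependence on the Number of Constraints

**Theorem 3.** Consider the computation of $\delta(x)$ within $2^{-b}$ when $G=1$, $\delta_1=0$ and all $\varepsilon_i\in(0,1)$.

(a) If $n$ is part of the input, the problem is #P-hard, even with $k$ and $b$ written in unary.

(b) Suppose that it can be solved in time $2^{O(n^c)}(k+b+L)^{O(n^{1-\alpha})}$ for constants $c\ge1$ and $0<\alpha<1$. Then the parity of the number of satisfying assignments of a 3-CNF formula with $K$ clauses can be computed in time $2^{O(K^{1-\alpha/(3c)})}$.

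The hardness result of [8] uses mechanisms with different guarantees. In part (a), all mechanisms have the same guarantees.

By part (b), lowering the exponent in Theorem 2 from $O(n)$ to $O(n^{0.99})$ would save a power of $K$ in the exponent for parity 3-SAT. We know of no such algorithm. We state the reduction itself and do not assume the exponential time hypothesis, since a recent preprint reports a refutation of its counting version [21]. The proof is in Appendix C.

## IV. A Method for Querying the Composed Trade-off Function

Theorem 2 has logarithmic dependence on the error, so it can absorb exponentially large condition numbers. This allows other queries to be reduced to it. The two propositions below are proved in Appendices D and E.

### A. The Trade-off Function and the Optimal $\varepsilon$

**Proposition 2.** Each of the following can be computed within $2^{-b}$ in time $(b+L)^{O(n)}$:

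(a) the value $F(t)$, for rational $t\in[0,1]$;

(b) the least $\varepsilon\ge0$ with $\delta(\varepsilon)\le\delta^*$, for rational $\delta^*\in[\tilde\delta+2^{-b},1)$.

### B. Relative Error

The value $H(x)$ can be exponentially small in $k$, and hence doubly exponentially small in $L$. We treat this range by exponential tilting, a classical device that is also used for privacy accounting in [22].

**Proposition 3.** If $x\le x_{\max}-2^{-b}$, then $\ln H(x)$ can be computed within $2^{-b}$ in time $(b+L)^{O(n)}$.

For $x\ge x_{\max}$ we have $H(x)=0$.

## V. Concluding Remarks

For a fixed number of constraints, the optimal composition guarantee can be evaluated in time polynomial in the input length and in the number of bits requested. This holds although the region may have exponentially many sides in terms of the input length. The error bounds are two-sided, so adding $2^{-b}$ to the output of Algorithm 1 gives a certified privacy guarantee.

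Our constants are large, and we have not implemented Algorithm 1. For moderate $k$, Theorem 1 is likely to be the more useful method. The best exponent of $b$ remains open, already for two constraints.

## Appendix

### A. Proof of Lemma 1

Write $j=\sum_i\xi_iv_i$ and put $\chi_i(\xi)=m_i\mathbf 1(m_i\mid\xi)-1$. Then
$$M\mathbf 1(j\in\Lambda)-1=\sum_{T\ne\emptyset}\ \prod_{i\in T}\chi_i(\xi_i).$$
If $m_i=1$, then $\chi_i=0$. Hence only subsets $T$ of $\{i:m_i>1\}$ contribute. For these indices, $m_iA\|v_i\|\le1/2$.

A periodic sequence of mean zero is the first difference of another sequence of mean zero with the same period. The supremum norm of the new sequence is at most half the absolute sum of the original over one period. For $\chi_i$ this absolute sum is $2(m_i-1)$. By induction, $\chi_i$ is the $r$-th difference of a sequence bounded by $m_i^r$.

Sum by parts $r$ times in each coordinate $i\in T$. There are no boundary terms, because $\varphi$ has finite support. By (4),
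$$\Big|\sum_j\varphi(j)\prod_{i\in T}\chi_i(\xi_i)\Big|\le\Big(\prod_{i\in T}m_i^r\Big)\Big\|\Big(\prod_{i\in T}\Delta_{v_i}^r\Big)\varphi\Big\|_1\le2^{-r|T|}.$$
The total error is at most $(1+2^{-r})^d-1\le2d\,2^{-r}$.

For the enumeration, note that $m_i\|v_i\|\ge1/(4A)$ for every $i$. Choose the coefficients of $m_dv_d,\dots,m_1v_1$ in this order. Once the coefficients of higher index are fixed, projection on $v_i^*$ confines the $i$-th coefficient to an explicit interval of length $2B/(m_i\|v_i^*\|)$. The number of choices is at most
$$1+\frac{2B}{m_i\|v_i^*\|}\le\frac{\|v_i\|}{\|v_i^*\|}(1+8AB).$$
Multiplying these bounds and applying (3) completes the proof. ∎

### B. Proof of Theorem 2

For use in Appendix E, we allow any positive rational atom probabilities. We also allow $h_\lambda$, for any rational $\lambda\ge0$, in place of $h_0$. These data count toward $L$.

The function $h_\lambda$ takes values in $[0,1]$ and vanishes for $y\le0$. It is 1-Lipschitz, because for $y>0$ its derivative $e^{-(\lambda+1)y}-\lambda e^{-\lambda y}(1-e^{-y})$ is a difference of two numbers in $[0,1]$. The rounding in Step 1 therefore changes $\mathbb Eh_\lambda(u(J))$ by at most $2^{-b-2}$. After rounding, $|a_i|\le2\varepsilon_{\max}+1\le2^r$. Also, $d\le2^{b+1}\le2^r$.

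*1) Smoothness of the multinomial weights.* Write $|z|_W=\sum_i|z_i|/W_i$.

**Lemma 2.** For $0\le s\le R$ and $z_1,\dots,z_s\in\mathbb Z^d$,
$$\|\Delta_{z_1}\cdots\Delta_{z_s}w\|_1\le\prod_l\big(5R\,|z_l|_W\big).$$

*Proof.* First consider one multinomial law $w_m$ with $m\ge0$ trials and probabilities $p_0\ge p_i$, with the count of category $0$ deleted. With $j_0=m+1-\sum_{i\ge1}j_i$, we have
$$w_m(j)-w_m(j-e_i)=\frac{w_{m+1}(j)}{m+1}\Big(\frac{j_0}{p_0}-\frac{j_i}{p_i}\Big).$$
Under $w_{m+1}$, the last factor is a sum of $m+1$ independent centered variables, each of variance $1/p_0+1/p_i\le2/p_i$. By Cauchy–Schwarz,
$$\|\Delta_{e_i}w_m\|_1\le\sqrt{\frac2{(m+1)p_i}}.$$

The case $s=0$ of the lemma is trivial. For $s\ge1$, split every $k_g$ into $s$ parts, each of size at least $\lfloor k_g/s\rfloor$. This gives $w=w^{(1)}*\dots*w^{(s)}$, where each factor is a product of multinomial laws. Each part has a size $m$ with $m+1\ge k_g/R$. Hence
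$$\|\Delta_{e_i}w^{(l)}\|_1\le\min\{2,\sqrt{2R/\mu_i}\}\le5R/W_i.$$
For the last inequality, use $W_i\le3\sqrt{R\mu_i}$ if $\mu_i\ge R$, and $W_i\le2R$ otherwise.

Telescoping gives $\|\Delta_zw^{(l)}\|_1\le5R|z|_W$. Now apply one difference to each convolution factor and use $\|f*g\|_1\le\|f\|_1\|g\|_1$. ∎

*2) Smoothness of the pieces.* The function $\theta$ is $C^R$. Each differentiation turns one of its averagings, over an interval of length $1/(R+1)$, into a difference quotient. Thus $|\theta^{(s)}|\le(2R+2)^s\le(3R)^s$ for $s\le R$. The same bound holds for $\psi$ and $\zeta$, because their two terms vary on intervals with disjoint interiors.

For $y\ge\rho$ and $1\le s\le R$, we have $\sup_{\lambda\ge0}\lambda^se^{-\lambda y}\le(R/\rho)^s$. Since $h_\lambda(y)=e^{-\lambda y}-e^{-(\lambda+1)y}$, it follows that $|h_\lambda^{(s)}(y)|\le(R/\rho)^s$. By Leibniz's rule, $h_\lambda(y)\psi(y/\rho)$ is $C^R$ on $\mathbb R$, and its $s$-th derivative is bounded by $(4R/\rho)^s$.

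Write $\varphi_\rho=w\Psi$, where $\Psi$ is the product of the remaining factors, regarded as a function on $\mathbb R^d$. Distributing directional derivatives among these factors gives
$$|\partial_{z_1}\cdots\partial_{z_s}\Psi|\le\prod_l\Big(4R\frac{|\langle a,z_l\rangle|}\rho+3R|z_l|_W\Big)\qquad(0\le s\le R).$$
Finite differences are averages of these derivatives, so they obey the same bound.

Now iterate the rule $\Delta_z(w\Psi)=(\Delta_zw)\,\Psi(\cdot+z)+w\,\Delta_z\Psi$. Bound the differences of $w$ in $\ell_1$ by Lemma 2, and those of $\Psi$ in the supremum norm. For $s\le R$ this yields
$$\|\Delta_{z_1}\cdots\Delta_{z_s}\varphi_\rho\|_1\le\prod_l\Big(4R\frac{|\langle a,z_l\rangle|}\rho+8R|z_l|_W\Big)\le\prod_l\big(8R\sqrt{d+1}\,\|z_l\|_\rho\big).$$
Since $8\sqrt{d+1}\le12d$, condition (4) holds with $A=12dR$.

*3) Number of terms.* Consider the linear map
$$z\mapsto(\langle a,z\rangle/\rho,\ z_1/W_1,\dots,z_d/W_d).$$
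It sends the support of $\varphi_\rho$ into the cube of half-side $2$ centered at $(5/2-a_0/\rho,\ \mu_1/W_1,\dots,\mu_d/W_d)$. Project this center orthogonally on the image of the map. This gives an explicit rational $\|\cdot\|_\rho$-ball of radius $3d\ge2\sqrt{d+1}$ that contains the support. Lemma 1 then lists at most
$$d^d(1+288d^2R)^d\le(577d^4r)^d$$
points for each scale.

The interval $I$ has length $4d\sigma\le2^{4r+2}\rho_0$. Suppose that $|\Omega|\ge4$, and let $\rho<\rho'$ be its extreme elements. Then $\rho'\ge8\rho$, so $\rho'/2\le\rho'-4\rho\le2^{4r+2}\rho_0$. In all cases, $|\Omega|\le4r+4$. This proves the bound on the number of terms.

*4) Error.* Wherever the product of the $\zeta$ factors is nonzero, $u(j)\in I$. The scales outside $\Omega$ therefore contribute nothing. The sum of $\psi(y/\rho)$ over all $\rho=2^l\rho_0$, $l\ge0$, telescopes to $\theta(y/\rho_0)$. Hence
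$$\sum_{\rho\in\Omega}\varphi_\rho(j)=w(j)\,h_\lambda(u(j))\,\theta\Big(\frac{u(j)}{\rho_0}\Big)\prod_i\zeta\Big(\frac{j_i-\mu_i}{W_i}\Big).$$
The sum of this expression over $\mathbb Z^d$ differs from $\mathbb Eh_\lambda(u(J))$ by at most
$$\sum_i\mathbb P[|J_i-\mu_i|>W_i]+\mathbb E\big[h_\lambda(u(J));\ 0<u(J)<2\rho_0\big].\tag{7}$$

Each $J_i$ is binomial, and $W_i^2\ge R(\mu_i+W_i)$. Bernstein's inequality bounds the first term of (7) by $2de^{-R/2}\le2d\,2^{-r}$.

The second term is at most $10R\,2^{-r}$, as two cases show.

- If $\sigma\le2^{2r}$, it is at most $2\rho_0\le4\cdot2^{-r}$, because $h_\lambda(y)\le y$ for $y>0$.
- If $\sigma>2^{2r}$, choose $i$ with $|a_i|W_i=\sigma$. Then $W_i>2^r$. Each lattice line parallel to $e_i$ has at most $1+2\rho_0/|a_i|$ points with $0<u<2\rho_0$. The maximum of $w$ on the line is at most the sum of $|\Delta_{e_i}w|$ along it. Summing over the lines and using Lemma 2 gives
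$$\mathbb P[0<u(J)<2\rho_0]\le\frac{5R}{W_i}+\frac{10R\rho_0}\sigma\le5R\,2^{-r}+20R\,2^{-3r}\le10R\,2^{-r}.$$

Adding the error of Lemma 1 at each scale, we obtain
$$|\widehat H-\mathbb Eh_\lambda(u(J))|\le\big(2d+20dr+2d(4r+4)\big)2^{-r}\le38dr\,2^{-r}\le2^{-b-2}.$$
The last step uses $d\le2^{b+1}$ and $r=3b+13$. Together with Step 1 and the final evaluation, the error is at most $2^{-b}$.

*5) Bit complexity.* All rational data have length $(b+L)^{O(1)}$. Basis reduction and enumeration therefore take the time claimed.

Every nonzero integer vector has $\|z\|_\rho\ge1/\max_iW_i$, so $M_\rho\le(\max_iW_i)^d$. It thus suffices to evaluate each $\varphi_\rho(j)$ to $B_0=(b+L)^{O(1)}$ binary places.

The function $\theta$ is an explicit piecewise polynomial of degree $R+1$, and $h_\lambda$ is elementary. On the support of $w$, the value $\ln w(j)$ is an integer combination of logarithms of probabilities and of factorials $m!$ with $m\le k$. Compute $\ln m!$ directly if $m\le B_0$. Otherwise, $B_0$ terms of Stirling's series give an error below $\pi^{-2B_0}$. The number $\tilde\delta$ is also obtained through logarithms. Each of these evaluations takes polynomial time. ∎

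### C. Proof of Theorem 3

Masking digits through the parity of binomial coefficients is a device of Jones and Matijasevič [23]. We combine it with Beneš networks [24], which are used for other lower bounds in [25].

*1) A system of masked equations.* Take a formula with $K$ clauses of three literals each, in which every variable occurs. By repeating clauses, assume that $K\ge2$ is a power of two. Fix a power of two $\ell\le K$.

For $i=0,1,2$ and $0\le t<K$, place the $i$-th literal of clause $t$ at position $iK+t$. Add $K$ dummy positions. Let $\pi$ permute the occurrences of each variable cyclically and fix the dummy positions. Assignments then correspond to the $\pi$-invariant vectors $y\in\{0,1\}^{4K}$ that vanish on the dummy positions.

By [24], one can write $\pi$ in polynomial time as a product of $O(\log K)$ layers. Each layer has an index $s$ and exchanges some pairs of positions that differ only in bit $s$.

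Cut the positions into consecutive blocks of length $\ell$. Encode a block of bits as a base-8 integer with digits $0$ and $1$. Write $X\preceq T$ if every binary digit of $X$ is at most the corresponding digit of $T$. Each unknown $X$ below has a fixed *mask* $T$ and is required to satisfy $X\preceq T$.

- Each block of $y$ is a sum $X^++X^-$. The masks $T^+$ and $T^-$ mark its positive and its negated occurrences. The truth values of its literals are encoded by $X^++T^--X^-$.
- Each block entering a layer is a sum of three unknowns. Their masks mark the positions that the layer keeps, raises and lowers. Each block leaving the layer is a linear combination of the unknowns of that layer. The nonzero coefficients are $1$ or $8^{\pm2^s}$ if $2^s<\ell$, and $1$ otherwise. We equate the input of each layer with the output of the preceding one. We equate both the first input and the last output with $y$.
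- For each block of $\ell$ clauses, we equate the sum of its three literal words with $E+U+2V$. Here $E$ has all $\ell$ base-8 digits equal to one, and $U,V$ are unknowns with mask $E$. No carries occur. The equation has one solution $(U,V)$ if all these clauses hold, and none otherwise.

The vector $y$ determines every unknown. Hence the masked solutions correspond bijectively to the satisfying assignments. There are $m=O((K/\ell)\log K)$ unknowns $X_i$, with masks $T_i$, and $O(m)$ equations. After clearing denominators, all data are integers of absolute value $2^{O(\ell)}$.

Let
$$Z=\sum_X\prod_i\binom{T_i}{X_i},$$
where the sum is over all integer solutions of the equations with $0\le X_i\le T_i$. By Lucas' theorem, $\binom TX$ is odd exactly when $X\preceq T$. So $Z$ has the parity of the number of satisfying assignments. If $\ell=1$, all masks are $0$ or $1$, and $Z$ equals that number.

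*2) A composition instance.* Put $n=2m$ and $k=\sum_iT_i$. Consider nonnegative integer vectors $j\in\mathbb Z^n$ with sum $k$. Identify $X_i$ with $j_{2i-1}$, and add the equations $j_{2i-1}+j_{2i}=T_i$.

Choose an integer of size $(m2^\ell)^{O(1)}$ that exceeds twice the absolute value of every possible residual. Multiply the equations by its successive powers and add them. This gives one equivalent equation $\sum_ic_ij_i=c_0$. By adding a multiple of $\sum_ij_i=k$, make $c_0,\dots,c_n$ nonnegative. Set
$$\eta=\frac1{4k(1+\max_ic_i)},\qquad\varepsilon_i^\circ=\frac12+\eta c_i,\qquad x_0=\frac k2+\eta c_0,$$
$$b=\lceil k\log_2(2n)+\log_2(1/\eta)\rceil+6.$$
Choose distinct rationals $\gamma_i$ with $|\ln\gamma_i-\varepsilon_i^\circ|\le2^{-b}/k$, and relabel so that they decrease. Define
$$p=\frac1{\sum_i(1+1/\gamma_i)}\ge\frac1{2n},\qquad q_i=\frac p{\gamma_i},\qquad\delta_i=\sum_{l<i}q_l(\gamma_l-\gamma_i).$$
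Since $\sum_iq_i(\gamma_i+1)=1$, the constraints $(\ln\gamma_i,\delta_i)$ have $t_i=q_1+\dots+q_i$. They satisfy Assumption 1 with $\delta_1=0$, and every positive atom has probability $p$. The quantities $k$, $b$, $L$ and the construction time are all $(m2^\ell)^{O(1)}$.

*3) Recovering $Z$.* Define $S^\circ$ and $H^\circ$ with the same probabilities and with the values $\pm\varepsilon_i^\circ$. Then $|H^\circ(x)-\delta(x)|\le2^{-b}$ for all $x$.

If some step is negative, then $S^\circ\le k/2-3/4<x_0-\eta$. Otherwise, $S^\circ\in x_0+\eta\mathbb Z$. Thus $x_0$ is the only possible value in $(x_0-\eta,x_0+\eta)$, and
$$\mathbb P[S^\circ=x_0]=p^k\binom k{T_1,\dots,T_m}Z.$$
Substitution in (1) also gives
$$\mathbb P[S^\circ=x_0]=\frac{H^\circ(x_0+\eta)-H^\circ(x_0)}{e^\eta-1}-\frac{H^\circ(x_0)-H^\circ(x_0-\eta)}{1-e^{-\eta}}.$$
Three evaluations of $\delta$ within $2^{-b}$ determine this probability within $12\cdot2^{-b}/\eta<p^k/4$. Rounding and division recover $Z$.

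Taking $\ell=1$ proves (a). For (b), take the power of two $\ell$ in $[K^{1-1/(2c)},\,2K^{1-1/(2c)})$. Then $n=O(K^{1/(2c)}\log K)$ and $\log(k+b+L)=O(\ell)$. The logarithm of the total running time is
$$O(n^c+\ell n^{1-\alpha})=O\big(K^{1/2}\log^cK+K^{1-\alpha/(2c)}\log K\big)=O\big(K^{1-\alpha/(3c)}\big).$$
This proves (b). ∎

### D. Proof of Proposition 2

(a) We have $F(0)=1-\tilde\delta$. For $t>0$, the objective in (2) is concave and 1-Lipschitz in $\gamma$. It is zero at $\gamma=0$ and negative for $\gamma>1/t$. Since $\delta(x)$ is 1-Lipschitz in $x$, Theorem 2 evaluates the objective to any accuracy $\eta$, using a rational approximation of $\ln\gamma$.

Run a ternary search on $[0,1/t]$. In each round, discard the outer third next to the smaller estimate. By concavity, this lowers the maximum over the retained interval by at most $2\eta$. After $O(b+L)$ rounds the interval is shorter than $2^{-b-1}$. An accuracy $\eta=2^{-O(b+L)}$ therefore suffices.

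(b) Let $\tau=2^{-b-L-1}$. The target $H^*=(\delta^*-\tilde\delta)/(1-\tilde\delta)$ lies in $[2\tau,1-2\tau]$. We bound the slope of $H$ at any $x$ with $\tau\le H(x)\le1-\tau$. With $x'=x+\ln(2/\tau)$, formula (1) gives
$$\mathbb P[S>x]\ge\tau,\qquad\mathbb P[S\le x']\ge\tau/2.$$

Pass from $S$ to an independent copy by replacing one step at a time. Each of the $k+1$ sums has the law of $S$, and consecutive sums differ by at most $2\varepsilon_{\max}$. With probability at least $\tau^2/2$, the first exceeds $x$ and the last is at most $x'$. In that event, one of the sums lies in $(x,\,x'+2\varepsilon_{\max}]$. The right derivative of $H$ therefore satisfies
$$-H'(x)=\mathbb E[e^{x-S};S>x]\ge\frac{\tau^3e^{-2\varepsilon_{\max}}}{4(k+1)}\ge2^{-O(b+L)}.$$

Hence the equation $H(x)=H^*$ has a unique real root. At distance at least $2^{-b-1}$ from it, $|H(x)-H^*|\ge2^{-O(b+L)}$. The required $\varepsilon$ is the positive part of the root. Bisection on $[0,\,kL]$, which contains $[0,x_{\max}]$, finds it within $2^{-b}$, using Theorem 2 with $O(b+L)$ bits. ∎

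### E. Proof of Proposition 3

*1) Tilting.* Call the atom $+\varepsilon_{g,1}$ the top atom of group $g$. Let $p_*\ge2^{-O(L)}$ be the least probability of a top atom. For an atom of group $g$ with probability $p$ and deficit $y$, put $p^\lambda=pe^{-\lambda y}/Z_g(\lambda)$, where $Z_g(\lambda)\in[p_*,1]$ is the normalizing constant. Then $p^\lambda\le e^{-\lambda y}/p_*$ for all atoms, and $p^\lambda\ge p_*$ for top atoms. A change of measure gives
$$H(x)=e^{\lambda(x_{\max}-x)}\prod_gZ_g(\lambda)^{k_g}\cdot\mathbb E_\lambda h_\lambda(S-x).\tag{8}$$

Let $\lambda_1=2^{b+3}kd/p_*$ and $\tau=1/\lambda_1$. The function $m(\lambda)=\mathbb E_\lambda S-x$ is nondecreasing, with derivative at most $k\varepsilon_{\max}^2$. For $\lambda>0$ the mean total deficit is at most $kd/(p_*\lambda)$, so $m(\lambda_1)\ge7\tau$.

Evaluate $m$ within $\tau/2$. If the estimate of $m(0)$ is at least $3\tau/2$, take $\lambda=0$. Otherwise, bisection finds in polynomial time a rational $\lambda\in[0,\lambda_1]$ with $m(\lambda)\in[\tau,4\tau]$. In both cases,
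$$m(\lambda)\ge\tau,\qquad\lambda\,m(\lambda)\le4.$$

*2) A lower bound from one term.* Give each non-top atom the count $\lfloor k_gp^\lambda\rfloor$, and give the remaining trials of each group to its top atom. For these counts,
$$u:=S-x=m(\lambda)+\sum_{\text{non-top atoms}}\{k_gp^\lambda\}\,y\ \ge\ \tau,$$
where the braces denote the fractional part. Since $\{k_gp^\lambda\}\le\min(1,\,ke^{-\lambda y}/p_*)$, we also have
$$\lambda u\le4+d\big(1+\ln(k/p_*)\big).$$

By the method of types [26, Ch. 11], the counts $(j_i)$ of group $g$ have tilted probability at least
$$(k+1)^{-2n_g}\exp\Big(-\sum_ij_i\ln\frac{j_i}{k_gp_i^\lambda}\Big).$$
The non-top terms of this sum are nonpositive. The top count is at most $\nu+d$, where $\nu\ge p_*$ is its mean. Its term is therefore at most
$$(\nu+d)\ln(1+d/\nu)\le d+d\ln(1+d/p_*).$$
Since $h_\lambda(u)\ge e^{-\lambda u}(1-e^{-\tau})$, this single vector of counts shows that
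$$\mathbb E_\lambda h_\lambda(S-x)\ge2^{-b_1}$$
for an explicit integer $b_1=(b+L)^{O(1)}$.

*3) Evaluation.* Let $b_2=b_1+b+L+4$. Round each tilted step law to positive rational probabilities, within total variation $2^{-b_2}/k$. This changes the expectation by at most $2^{-b_2}$. Appendix B, applied with precision $b_2$, then gives the last factor of (8) with relative error at most $2^{-b-3}$. The time is $(b+L)^{O(n)}$. The logarithms of the other factors are computable in polynomial time. ∎
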